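# Exact junta-approximation error of quantum processes from pair sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A junta approximation replaces a large quantum process by one that acts on a few qubits, and it is useful only if its error is known. Existing guarantees bound this error through the influence, and they can overestimate it by an exponential factor. We replace the bound by an identity: for every qubit subset, we give the closest junta process in closed form, together with its exact error. We then introduce *pair sampling*, a two-copy protocol that estimates the squared errors of all $k$-qubit subsets at once, to accuracy $\epsilon\ge4^{-k}$, from $O(k/\epsilon^2)$ queries at any system size. With collective measurements, $O(k\log(2/\epsilon)/\epsilon^2)$ queries estimate the distance to the nearest $k$-junta to any accuracy $\epsilon$. Both tasks need $\Omega(k/\epsilon^2)$ queries for $2^{-k/8}\le\epsilon\le1/300$. Tolerant junta testing of general processes at constant gap therefore has query complexity $\Theta(k)$. We also find the optimal error bounds in terms of the influence alone, in both Frobenius and trace distance.

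## 1 Introduction

The cost of describing a quantum process grows exponentially with the number of qubits on which it acts. Much of this cost disappears if an $n$-qubit process $\Phi$ is close to a $k$-junta, that is, to a process $\Psi\otimes\mathcal I_{T^c}$ with $|T|\le k$ [1–4]. Zhan et al. [4] certify such an approximation with single-qubit gates. Their main theorem states that the reduced subprocess $\Phi_T$ satisfies

$$D(\Phi,\Phi_T\otimes\mathcal I_{T^c})\le\sqrt\delta+\delta/\sqrt2,\qquad \delta=\mathrm{Inf}_{T^c}[\Phi],\tag{1}$$

where $D$ is the normalized Frobenius distance. Bao and Yao [3] had proved the same bound for another choice of junta. Bao, Gao and Yao [5] have since shown that the distance to the nearest junta is at most $\sqrt\delta$. They also showed that $\Theta(k/(\epsilon^2\log k))$ queries distinguish exact $k$-juntas from processes that are $\epsilon$-far from every $k$-junta.

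These results leave the actual error undetermined, because a large influence does not force a large error [4]. For example, the completely depolarizing process is within $2^{-k}$ of a $k$-junta, although its influence outside any $k$ qubits is almost one for large $n$. This obstructs *tolerant* testing, which must distinguish distance at most $\epsilon_1$ from distance at least $\epsilon_2$. Tolerant testers are known for the related problem of comparing a unitary with junta unitaries [6, 7]. They use $O(k\log k)$ queries when $\epsilon_2>2\sqrt2\epsilon_1$, and $2^{\widetilde O(k)}$ queries for an arbitrary constant gap [7]. For general processes, agnostic learning has been studied [8], but we know of no tolerant tester with $\mathrm{poly}(k)$ queries.

Here we determine the error exactly and show how to measure it. We first replace equation (1) by an identity, which identifies the best junta on each subset. We also strengthen equation (1) itself to an optimal bound in trace distance. We then estimate the exact error, minimized over all $k$-qubit subsets, with a number of queries that is linear in $k$ and independent of $n$. Finally, we prove that linear growth is necessary, so tolerant testing is strictly harder than the testing problem solved in [5].

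## 2 Pair sampling

### 2.1 Preliminary

Write $\Phi(\rho)=\sum_{\mathbf x,\mathbf y\in\mathbb Z_4^n}\chi^\Phi_{\mathbf{xy}}\sigma_{\mathbf x}\rho\sigma_{\mathbf y}$, where the $\sigma_{\mathbf x}$ are the Pauli strings. The influence and the *pair influence* of $\Phi$ on $S\subseteq[n]$ are

$$\mathrm{Inf}_S[\Phi]=\sum_{\mathbf x_S\ne\mathbf 0}\chi^\Phi_{\mathbf{xx}},\qquad \mathrm{PInf}_S[\Phi]=\sum_{\mathbf x_S\ne\mathbf 0\ \text{or}\ \mathbf y_S\ne\mathbf 0}|\chi^\Phi_{\mathbf{xy}}|^2 .$$

The reduced subprocess is $\Phi_T(\rho)=\mathrm{Tr}_{T^c}\Phi(\rho\otimes I/2^{|T^c|})$. We use the distances

$$D(\Phi,\Psi)=\tfrac1{\sqrt2}\|\chi^\Phi-\chi^\Psi\|_F,\qquad D_{\rm tr}(\Phi,\Psi)=\tfrac12\|\chi^\Phi-\chi^\Psi\|_1 .$$

The first is the distance of [3–5], and $D\le D_{\rm tr}$. The smallest error on a subset $T$, and the distance to the class of $k$-juntas for $1\le k\le n$, are

$$\Delta_T=\min_{\Psi}D(\Phi,\Psi\otimes\mathcal I_{T^c}),\qquad \Delta^{(k)}=\min_{|T|=k}\Delta_T ,$$

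where $\Psi$ ranges over processes on $T$. A query is one use of $\Phi$, possibly on part of an entangled state.

### 2.2 Exact junta-approximation error

Let $\delta=\mathrm{Inf}_{T^c}[\Phi]$. There are an explicit process $\Phi_T^\star$ and an explicit matrix $G_T$ such that every process $\Psi$ on $T$ satisfies

$$D(\Phi,\Psi\otimes\mathcal I_{T^c})^2=\tfrac12\mathrm{PInf}_{T^c}[\Phi]+\tfrac12\|G_T\|_F^2+D(\Psi,\Phi_T^\star)^2,\tag{2}$$

with $\|G_T\|_F^2\le4^{-|T|}\delta$. Thus $\Phi_T^\star$ is the unique best junta on $T$, and the first two terms add up to $\Delta_T^2$.

Truncation of the process matrix, which accounts for the first term, was used in [8] and in the lower bound of [5]. Projection onto trace-preserving maps is standard in tomography [9]. Equation (2) holds because, for a truncated process matrix, this projection is automatically completely positive.

The reduced subprocess can be much worse than $\Phi_T^\star$. If $\Phi$ is the identity on $T$ and completely depolarizes $T^c$, then $2D(\Phi,\Phi_T\otimes\mathcal I_{T^c})^2=1-4^{-|T^c|}$, whereas $2\Delta_T^2\le4^{-|T^c|}+4^{-|T|}$.

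When only $\delta$ is known, the optimal bounds for the reduced subprocess are

$$\frac{2^{-|T|}\,\delta}{\sqrt{2(1-4^{-|T^c|})}}\le D(\Phi,\Phi_T\otimes\mathcal I_{T^c})\le\sqrt\delta,\tag{3}$$

$$\delta\le D_{\rm tr}(\Phi,\Phi_T\otimes\mathcal I_{T^c})\le\sqrt{\delta-\tfrac34\delta^2}+\tfrac12\delta.\tag{4}$$

The upper bound in (3) is the bound of [5], stated here for $\Phi_T$. The lower bound improves the dimension-only lower bound of [4] by a factor $2^{|T^c|}/\sqrt2$. The upper bound in (4) is smaller than that of (1), although the distance is stronger. For instance, the bound $\delta\le0.0424$ from the 24-qubit experiment of [4] was used there to certify $D\le0.236$. The same value certifies $D_{\rm tr}\le0.224$. Equations (2)–(4) are Theorems 1 and 2 of appendix B.

### 2.3 Pair sampling protocol

The protocol has a quantum stage and a classical stage.

In the quantum stage, we apply $\Phi$ to one half of each of $n$ Bell pairs, and we do this twice. Site $i$ then holds two qubits from each copy. Let $F_i$ swap the two copies at site $i$, and let $\Pi_i^0$ project both onto the initial Bell state. We measure each site separately with the projectors

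$$\Pi_i^0,\qquad \Pi_i^+=\tfrac12(I+F_i)-\Pi_i^0,\qquad \Pi_i^-=\tfrac12(I-F_i).$$

This refines the site-wise swap measurement of [10]. We record the set $R$ of sites whose outcome is not $0$, and the sign $s=(-1)^{\#\{\text{outcomes }-\}}$.

In the classical stage, $M$ independent records $(s_j,R_j)$ give the *pair sampler*

$$\overline W_T=\frac1M\sum_{j=1}^Ms_j\,\mathbb 1[R_j\not\subseteq T]\tag{5}$$

for every $T$. Its expectation is exactly $\mathrm{PInf}_{T^c}[\Phi]$.

### 2.4 Identifying the best qubit subset

A union bound over all $k$-qubit subsets would cost a factor $\log n$. This can be avoided because the events $R\subseteq T$ form a class of Vapnik–Chervonenkis (VC) dimension at most $k$. With $M=O((k+\ln(1/\eta))/\epsilon^2)$ records, with probability at least $1-\eta$,

$$\left|\tfrac12\overline W_T-\Delta_T^2\right|\le\tfrac12(\epsilon+4^{-k})\quad\text{for all }|T|=k\tag{6}$$

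(Theorem 4, appendix C). Minimizing $\overline W_T$ therefore selects a nearly optimal subset and reports its error from the same data.

Taking a square root in (6) loses accuracy when $\Delta_T$ is small, and the term $4^{-k}$ matters when $k$ is small. Collective measurements remove both limitations. For all $n$, $k$ and $\epsilon$, the distance $\Delta^{(k)}$ can be estimated within $\epsilon$ from

$$O\!\left(k\log(2/\epsilon)/\epsilon^2\right)\tag{7}$$

queries (Theorem 5, appendix D). Taking $\epsilon=(\epsilon_2-\epsilon_1)/3$ gives a tolerant tester for any thresholds $\epsilon_1<\epsilon_2$.

The same method outputs a $k$-junta process within $\Delta^{(k)}+\epsilon$ of an arbitrary $\Phi$, using $O([4^k+k^4\log^4(2/\epsilon)]/\epsilon^2)$ queries. The first term is the cost of the learner of [3], which assumes that $\Phi$ is exactly a junta.

## 3 Optimality results

For large $k$, $n\ge3k/2$ and $2^{-k/8}\le\epsilon\le1/300$, estimating $\Delta^{(k)}$ or its square within $\epsilon$ requires

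$$\Omega(k/\epsilon^2)\tag{8}$$

queries (Theorem 9, appendix E). This holds for adaptive protocols with unlimited quantum memory, even if $\Phi$ is unitary. In this range, pair sampling is optimal for the squared distance, and (7) is optimal up to its logarithm.

Joint measurements across queries cannot be avoided. Take $|T|=1$ and $n$ large. By (2), the completely depolarizing process has $2\Delta_T^2\le4^{-n}+1/4$, while a typical Haar-random unitary has $2\Delta_T^2\ge1-o(1)$. Protocols that keep no quantum memory between queries need $2^{\Omega(n)}$ queries to distinguish these two cases [11].

The choice of distance also matters. Deciding whether the trace-distance error in (4) equals $\delta$ or $\sqrt\delta$ takes $\Omega(2^{|T|/2})$ queries (Proposition 3, appendix B).

## 4 Conclusions

We have replaced the influence bound on the junta-approximation error by an identity, and shown that the exact error can be estimated and minimized at a query cost independent of the system size. At constant accuracy the cost is $\Theta(k)$, compared with $\Theta(k/\log k)$ for non-tolerant testing [5].

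Equations (3) and (4) apply directly to existing influence-sampling data. The new protocols need ancillas and joint measurements, and our analysis assumes ideal preparation and measurement. The bounds count queries, and we make no claim about running time. We leave open whether the logarithm in (7) is necessary.

## A Theoretical preliminaries

**Process matrix as a state.** A *site* consists of an output qubit and its reference qubit. It has the Bell basis $|x\rangle=\mathrm{vec}(\sigma_x)/\sqrt2$, $x\in\mathbb Z_4$. In this basis, the normalized Choi state of $\Phi$ has matrix $\chi=\chi^\Phi$. One query therefore prepares one copy of $\chi$. The junta $\Psi\otimes\mathcal I_{T^c}$ has process matrix $\chi^\Psi\otimes|\mathbf0\rangle\langle\mathbf0|_{T^c}$.

**Distances.** A traceless Hermitian matrix $Y$ with positive part $Y_+$ satisfies $\|Y\|_1=2\,\mathrm{Tr}Y_+$ and $\|Y\|_F^2\le2(\mathrm{Tr}Y_+)^2$. Hence $D\le D_{\rm tr}\le1$.

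**Trace preservation.** On the sites in $T$, define

$$\mathcal D_T(Y)=\frac{I_{\rm out}}{2^{|T|}}\otimes\mathrm{Tr}_{\rm out}Y .$$

This map is both a channel and an orthogonal projection for the Frobenius inner product. A matrix $Y\ge0$ is a process matrix on $T$ if and only if $\mathcal D_T(Y)=I/4^{|T|}$.

**Blocks.** Define

$$P_T=I_T\otimes|\mathbf0\rangle\langle\mathbf0|_{T^c},\qquad A_T=\langle\mathbf0|_{T^c}\,\chi\,|\mathbf0\rangle_{T^c},\qquad w_T=\mathrm{Tr}A_T=1-\mathrm{Inf}_{T^c}[\Phi],$$

$$C_T=\mathrm{Tr}_{T^c}[(I-P_T)\chi(I-P_T)],\qquad G_T=\mathcal D_T(C_T).$$

The matrices $A_T$, $C_T$ and $G_T$ are positive semidefinite. Since $\chi^{\Phi_T}=\mathrm{Tr}_{T^c}\chi=A_T+C_T$ is a process matrix,

$$G_T=I/4^{|T|}-\mathcal D_T(A_T).\tag{9}$$

By definition of the pair influence,

$$\mathrm{PInf}_{T^c}[\Phi]=\|\chi-P_T\chi P_T\|_F^2=\mathrm{Tr}\chi^2-\mathrm{Tr}A_T^2.\tag{10}$$

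Positivity gives $|\chi_{\mathbf{xy}}|^2\le\chi_{\mathbf{xx}}\chi_{\mathbf{yy}}$. Summing over the relevant entries yields, for $T'\subseteq T$,

$$\|P_T\chi P_T-P_{T'}\chi P_{T'}\|_F^2\le w_T^2-w_{T'}^2,\qquad \mathrm{PInf}_{T^c}[\Phi]\le1-w_T^2.\tag{11}$$

Both are equalities for a unitary process, since $\chi$ then has rank one.

## B The junta-approximation error and its optimal bounds

We first prove the identity, and then the bounds that involve only the influence.

**Theorem 1.** *Let $\Phi$ be an $n$-qubit process, $T\subseteq[n]$ and $\delta=\mathrm{Inf}_{T^c}[\Phi]$. Then $A_T+G_T$ is the process matrix of a process $\Phi_T^\star$, and equation (2) holds for every process $\Psi$ on $T$. In particular,*

$$2\Delta_T^2=\mathrm{PInf}_{T^c}[\Phi]+\|G_T\|_F^2,\qquad 4^{-|T|}\delta^2\le\|G_T\|_F^2\le4^{-|T|}\delta .$$

*Proof.* The matrix $A_T+G_T$ is positive semidefinite, and $\mathcal D_T(A_T+G_T)=I/4^{|T|}$ by (9). It is therefore a process matrix.

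Separating the entries inside and outside the block $P_T$ gives

$$2D(\Phi,\Psi\otimes\mathcal I_{T^c})^2=\mathrm{PInf}_{T^c}[\Phi]+\|\chi^\Psi-A_T\|_F^2.\tag{12}$$

The matrix $\chi^\Psi-A_T-G_T$ lies in the kernel of $\mathcal D_T$, while $G_T$ lies in its range. The two are orthogonal, so

$$\|\chi^\Psi-A_T\|_F^2=\|G_T\|_F^2+2D(\Psi,\Phi_T^\star)^2 .$$

This proves (2). Finally, $G_T$ has dimension $4^{|T|}$ and trace $\delta$, and $0\le G_T\le I/4^{|T|}$ by (9). The two bounds on its norm follow. ∎

**Theorem 2.** *Equations (3) and (4) hold for every process $\Phi$ and every $T\ne[n]$. If also $T\ne\varnothing$, each of the four bounds is attained for every $\delta\in[0,1]$.*

*Proof.* Write $D$ and $D_{\rm tr}$ for the two errors of $\Phi_T\otimes\mathcal I_{T^c}$. By (12),

$$2D^2=\mathrm{PInf}_{T^c}[\Phi]+\|C_T\|_F^2 .$$

Equation (11) and $\|C_T\|_F\le\mathrm{Tr}C_T=\delta$ give $2D^2\le1-(1-\delta)^2+\delta^2=2\delta$. Keeping only diagonal entries and applying Cauchy–Schwarz to each term gives

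$$2D^2\ge\frac{\delta^2}{4^{|T|}(4^{|T^c|}-1)}+\frac{\delta^2}{4^{|T|}}=\frac{4^{-|T|}\delta^2}{1-4^{-|T^c|}} .$$

This proves (3).

The projector $I-P_T$ has expectation $\delta$ in $\chi$ and zero in the process matrix of any $T$-junta. Hence $D_{\rm tr}\ge\delta$.

For the upper bound, let $|\psi\rangle$ purify $\chi$, and put

$$|v\rangle=P_T|\psi\rangle,\qquad \tau=\mathrm{Tr}_{T^c}|\psi\rangle\langle\psi|\otimes|\mathbf0\rangle\langle\mathbf0|_{T^c}.$$

Then $\tau\ge|v\rangle\langle v|$. Discarding the purifying system maps $\tau$ to the process matrix of $\Phi_T\otimes\mathcal I_{T^c}$. The trace distance contracts under partial trace, and $Y\mapsto\mathrm{Tr}Y_+$ is monotone. Therefore

$$D_{\rm tr}\le\mathrm{Tr}\big(|\psi\rangle\langle\psi|-\tau\big)_+\le\mathrm{Tr}\big(|\psi\rangle\langle\psi|-|v\rangle\langle v|\big)_+ .$$

In the orthogonal directions of $|v\rangle$ and $|\psi\rangle-|v\rangle$, the last difference has the matrix

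$$\begin{pmatrix}0&\sqrt{\delta(1-\delta)}\\ \sqrt{\delta(1-\delta)}&\delta\end{pmatrix}.\tag{13}$$

Its eigenvalues are $\delta/2\pm\sqrt{\delta-3\delta^2/4}$, which proves (4).

For equality, fix $i\in T$ and $j\notin T$, and let $X_i$ be the Pauli $X$ on qubit $i$.

- The lower bound in (3) is attained by the Pauli channel with weight $1-\delta$ on the identity and equal weights on all strings with $\mathbf x_{T^c}\ne\mathbf0$.
- The upper bound in (3) is attained by the unitary $\sqrt{1-\delta}\,I+\mathrm i\sqrt\delta X_j$, for which $\chi$ and $C_T$ have rank at most one.
- The lower bound in (4) is attained by applying $X_j$ with probability $\delta$.
- The upper bound in (4) is attained by the unitary $\sqrt{1-\delta}\,I+\mathrm i\sqrt\delta X_iX_j$. The difference of the two process matrices is then the direct sum of (13), the eigenvalue $-\delta$, and zeros. ∎

The next statement shows that the quadratic gap in (4) cannot be closed by an efficient experiment.

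**Proposition 3.** *Let $T\ne[n]$ and $0<\delta<1$. Deciding with probability $2/3$ whether $D_{\rm tr}(\Phi,\Phi_T\otimes\mathcal I_{T^c})$ equals $\delta$ or $\sqrt\delta$ requires $\Omega(2^{|T|/2})$ queries.*

*Proof.* Fix $j\notin T$ and let $V_\pm=\sqrt{1-\delta}\,I\pm\mathrm i\sqrt\delta X_j$. For $f:\{0,1\}^T\to\{\pm\}$, define

$$\Phi_f(\rho)=2^{-|T|}\sum_y|y\rangle\langle y|\otimes V_{f(y)}(\mathrm{Tr}_T\rho)V_{f(y)}^\dagger ,$$

where $|y\rangle$ is a computational basis state. Let $\overline\Phi$ be the average over uniform $f$. It depolarizes $T$ and applies $X_j$ with probability $\delta$.

All these processes have the completely depolarizing process as their reduced subprocess on $T$. The error of $\overline\Phi$ is $\delta$. The error of $\Phi_f$ is $\sqrt\delta$, since each block $y$ compares two pure states of squared overlap $1-\delta$.

Each query draws a fresh uniform $y$. As long as these values are distinct, the signs are independent and uniform, both for $\overline\Phi$ and for a random $\Phi_f$. Thus $q$ queries distinguish the two cases with advantage at most $\binom q2 2^{-|T|}$. ∎

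## C Pair samplers and their sample complexity

We use the following uniform convergence theorem [12]. For a class of events of VC dimension at most $k$, $O((k+\ln(1/\eta))/\epsilon^2)$ independent samples make every empirical frequency accurate within $\epsilon$, with probability at least $1-\eta$.

**Theorem 4.** *Let $1\le k\le n$ and $\epsilon,\eta\in(0,1)$. With $M=O((k+\ln(1/\eta))/\epsilon^2)$ records, with probability at least $1-\eta$,*

$$|\overline W_T-\mathrm{PInf}_{T^c}[\Phi]|\le\epsilon\quad\text{for all }|T|\le k .$$

*On this event, equation (6) holds, and every minimizer $\widehat T$ of $\overline W_T$ among $k$-sets satisfies $\Delta_{\widehat T}^2\le(\Delta^{(k)})^2+\epsilon+4^{-k}/2$.*

*Proof.* Since $F_i=\Pi_i^0+\Pi_i^+-\Pi_i^-$,

$$\mathbb E\big[s\,\mathbb 1[R\subseteq T]\big]=\mathrm{Tr}\Big[(\chi\otimes\chi)\Big(\bigotimes_{i\in T}F_i\otimes\bigotimes_{i\notin T}\Pi_i^0\Big)\Big]=\mathrm{Tr}A_T^2 .$$

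For $T=[n]$ this reads $\mathbb Es=\mathrm{Tr}\chi^2$. Subtracting and using (10) gives $\mathbb E\overline W_T=\mathrm{PInf}_{T^c}[\Phi]$.

Suppose that $R_1,\dots,R_m$ are shattered by the events $\{R\subseteq T\}$ with $|T|\le k$. Some $T$ contains all of them, so their union has at most $k$ elements. For each $j$, some $T$ contains all of them except $R_j$, so $R_j$ has an element that lies in none of the others. Hence $m\le k$.

For either sign, the class of events $\{s=\pm1,\ R\not\subseteq T\}$ therefore has VC dimension at most $k$. Apply uniform convergence to both classes with parameters $\epsilon/2$ and $\eta/2$, and subtract the two frequencies. This proves the first claim.

The other claims follow because $0\le2\Delta_T^2-\mathrm{PInf}_{T^c}[\Phi]\le4^{-k}$ for $|T|=k$, by Theorem 1. ∎

## D Algorithms for distance estimation and learning

**Theorem 5.** *Let $1\le k\le n$ and $0<\epsilon\le1$. For every $n$-qubit process $\Phi$, each of the following tasks can be done with success probability at least $9/10$.*

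*(a) Estimate $\Delta^{(k)}$ within $\epsilon$, from $O(k\log(2/\epsilon)/\epsilon^2)$ copies of $\chi$.*

*(b) Output a $k$-set $T$ and a process $\Psi$ with $D(\Phi,\Psi\otimes\mathcal I_{T^c})\le\Delta^{(k)}+\epsilon$, from $O([4^k+k^4\log^4(2/\epsilon)]/\epsilon^2)$ copies of $\chi$.*

The proof has three steps. We build a short list of subsets, estimate the error of a single subset, and then minimize over the list. Pauli samples were also used in [7] to remove the dependence on $n$.

**Lemma 6.** *For $0<\alpha\le1/2$, $O(k/\alpha)$ copies of $\chi$ yield a list $\mathcal N$ of $k$-sets with $\log|\mathcal N|=O(k\log(1/\alpha))$. With probability at least $29/30$, it satisfies $\min_{S\in\mathcal N}\Delta_S\le\Delta^{(k)}+\sqrt{2\alpha}$.*

*Proof.* Measure $m=\lceil(k+4)/\alpha\rceil$ copies in the Bell basis, and let $B_1,\dots,B_m$ be the supports of the outcomes. Note that $\Pr[B_j\subseteq T]=w_T$ for every $T$.

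Consider all unions of at most $k$ of the $B_j$, including the empty union. Keep those of size at most $k$, and enlarge each arbitrarily to size $k$. The resulting list has $|\mathcal N|\le(em/k)^k$.

Fix an optimal $k$-set $T$, and let $T'$ be the union of all $B_j\subseteq T$. Choosing one sample for each element shows that $T'$ is a union of at most $k$ samples. Hence some $S\in\mathcal N$ contains $T'$.

A fixed $U\subseteq T$ with $w_T-w_U>\alpha$ equals $T'$ with probability at most $e^{-\alpha m}$. By a union bound, $w_T-w_{T'}\le\alpha$ except with probability $2^ke^{-\alpha m}<1/30$. Assume this inequality from now on.

We compare $S$ and $T$ through $T'$. For a $k$-set $L\supseteq T'$, put

$$A_L'=A_{T'}\otimes|\mathbf0\rangle\langle\mathbf0|_{L\setminus T'},\qquad G_L'=\frac I{4^k}-\mathcal D_L(A_L')=G_{T'}\otimes\frac{I_{L\setminus T'}}{4^{k-|T'|}}\ge0 .$$

Then $A_L'+G_L'$ is a process matrix on $L$, and the number

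$$\Gamma=\big(\|\chi-P_{T'}\chi P_{T'}\|_F^2+\|G_L'\|_F^2\big)^{1/2}$$

does not depend on $L$.

First take $L=S$, and let $\widetilde G=G_S'\otimes|\mathbf0\rangle\langle\mathbf0|_{S^c}$. The matrix $P_{T'}\chi P_{T'}+\widetilde G$ is the process matrix of an $S$-junta. Since $\widetilde G\ge0$ commutes with $P_{T'}$,

$$\mathrm{Tr}[\widetilde G(\chi-P_{T'}\chi P_{T'})]=\mathrm{Tr}[\widetilde G(I-P_{T'})\chi]\ge0 .$$

Consequently $2\Delta_S^2\le\|\chi-P_{T'}\chi P_{T'}-\widetilde G\|_F^2\le\Gamma^2$.

Next take $L=T$. Since $\mathcal D_T$ is an orthogonal projection, (9) and (11) give

$$\|G_T-G_T'\|_F^2\le\|A_T-A_T'\|_F^2=\|P_T\chi P_T-P_{T'}\chi P_{T'}\|_F^2\le2\alpha .$$

By Theorem 1, $\sqrt2\Delta_T$ is the Euclidean norm of the pair $(\chi-P_T\chi P_T,\,G_T)$. The triangle inequality now gives $\Gamma\le\sqrt2\Delta_T+2\sqrt\alpha$. Hence $\Delta_S\le\Delta_T+\sqrt{2\alpha}$. ∎

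The second step uses the fact that a known operation converts $\chi$ into the process matrix of the best $T$-junta.

**Lemma 7.** *For a given $T$ and $\xi,\beta\in(0,1/2]$, a measurement on $O(\xi^{-2}\log(1/\beta))$ copies of $\chi$ estimates $\Delta_T$ within $\xi$, except with probability $\beta$.*

*Proof.* Measure $\{P_T,I-P_T\}$ on one copy. On the second outcome, reset the sites in $T^c$ to $|\mathbf0\rangle$ and apply $\mathcal D_T$. Then discard the outcome. The resulting state is

$$\chi^\star=(A_T+G_T)\otimes|\mathbf0\rangle\langle\mathbf0|_{T^c}.\tag{14}$$

Let $Y=\chi-\chi^\star$, so that $u:=\|Y\|_F=\sqrt2\Delta_T$.

We estimate $u$ by the method of [13], and include the variance calculation. Take $m\ge2$ copies of $\omega=\chi\otimes\chi^\star$. On two copies, with registers $(1,2)$ and $(1',2')$, define

$$H=F_{11'}+F_{22'}-F_{12'}-F_{21'},$$

where $F$ swaps the indicated registers. Then $\|H\|\le4$, and $H$ is symmetric in the two copies. Its partial expectation over one copy is $H_1=Y\otimes I-I\otimes Y$, and its full expectation is $u^2$.

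Measure the average of $H$ over all $\binom m2$ pairs of copies, and call the outcome $v$. Disjoint pairs have zero covariance. Pairs that share one copy have covariance $\mathrm{Tr}(\omega H_1^2)-u^4\le4u^2$. Thus

$$\mathbb Ev=u^2,\qquad \mathrm{Var}\,v\le\frac{16+8(m-2)u^2}{\binom m2}\le\frac{64}{m^2}+\frac{16u^2}m .$$

By Chebyshev's inequality, $|v-u^2|\le24/m+12u/\sqrt m$ with probability at least $8/9$. On this event,

$$\big|\sqrt{\max(v,0)}-u\big|\le\min\Big\{\sqrt{|v-u^2|},\ \frac{|v-u^2|}u\Big\}\le\frac{36}{\sqrt m},$$

where the first expression is used if $u\le1/\sqrt m$ and the second otherwise. Take $m=O(\xi^{-2})$ and the median of $O(\log(1/\beta))$ repetitions. ∎

The third step uses the spectral argument behind the quantum OR lemma [14].

**Lemma 8.** *Given a list of $N$ subsets and $\xi,\zeta\in(0,1/2]$, the minimum of $\Delta_T$ over the list can be estimated within $\xi$, except with probability $\zeta$, from $O(\xi^{-2}\log(N/(\xi\zeta)))$ copies of $\chi$.*

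*Proof.* We maintain an interval $[a,a+b]$ containing the minimum, starting from $[0,1]$. Each round multiplies $b$ by $2/3$, so $J=O(\log(1/\xi))$ rounds reach $b\le\xi$. Put

$$\gamma=\zeta/J,\qquad \lambda=\gamma^2/16,\qquad \beta=\gamma\lambda/N .$$

In each round, let $\rho$ consist of enough fresh copies for Lemma 7 with accuracy $b/7$ and failure probability $\beta$. Let $E_T$, with $0\le E_T\le I$, be the measurement operator of the event that the estimate of $\Delta_T$ is below $a+b/2$. Measure the projector $\Pi$ onto the eigenvalues of $\sum_TE_T$ that are at least $\lambda$.

If the minimum is at least $a+2b/3$, then $\mathrm{Tr}(\rho E_T)\le\beta$ for all $T$. Since $\Pi\le\lambda^{-1}\sum_TE_T$, we get $\mathrm{Tr}(\rho\Pi)\le\gamma$.

If the minimum is at most $a+b/3$, then $\mathrm{Tr}(\rho E_T)\ge1-\beta$ for some $T$. Since $(I-\Pi)E_T(I-\Pi)\le\lambda I$,

$$\sqrt{1-\beta}\le\|E_T^{1/2}\Pi\rho^{1/2}\|_F+\|E_T^{1/2}(I-\Pi)\rho^{1/2}\|_F\le\sqrt{\mathrm{Tr}(\rho\Pi)}+\sqrt\lambda .$$

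Hence $\mathrm{Tr}(\rho\Pi)\ge(1-\gamma/2)^2\ge1-\gamma$.

Keep the lower two thirds of the interval on outcome $\Pi$, and the upper two thirds otherwise. A minimum in the middle third is retained in either case, so each round fails with probability at most $\gamma$. A round costs $O(b^{-2}\log(N/\gamma))$ copies, and these costs form a geometric series. ∎

*Proof of Theorem 5.* Apply Lemma 6 with $\alpha=\epsilon^2/32$. The minimum over $\mathcal N$ then lies in $[\Delta^{(k)},\Delta^{(k)}+\epsilon/4]$, and

$$\ell:=\lceil\log_2(2|\mathcal N|)\rceil=O(k\log(2/\epsilon)).$$

Lemma 8 with $\xi=\epsilon/2$ and $\zeta=1/30$ proves (a).

For (b), split the list into two halves. Estimate both minima by Lemma 8 with $\xi=\epsilon/(8\ell)$ and $\zeta=1/(60\ell)$, and keep the half with the smaller estimate. Each such step increases the minimum by at most $\epsilon/(4\ell)$. After at most $\ell$ steps, one set $T$ remains, and $\Delta_T\le\Delta^{(k)}+\epsilon/2$. These steps use $O(k^4\log^4(2/\epsilon)/\epsilon^2)$ copies in total.

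Now prepare copies of $A_T+G_T$ by (14). By [15], $m$ copies of a $d$-dimensional state yield an estimate with expected squared Frobenius error at most $4d/m$. Apply this with $d=4^k$ and $m=O(4^k/\epsilon^2)$. Projecting the estimate onto the convex set of process matrices does not increase its error. By Markov's inequality, the resulting process satisfies $D(\Psi,\Phi_T^\star)\le\epsilon/2$, except with probability $1/30$. Equation (2) completes the proof, and the three failure probabilities add up to at most $1/10$. ∎

## E Lower bound on the query complexity

The proof embeds a planted partition problem into a unitary. The random phases and the reduction to classical samples are due to Bao, Gao and Yao [5], who build on [16]. We reproduce that short argument for completeness. Their labels are single qubits, whereas ours are pairs of qubits with a hidden bipartition, which we analyze by the second-moment method as in [17].

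**Theorem 9.** *There are constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $n\ge3k/2$ and $2^{-k/8}\le\epsilon\le1/300$. There are thresholds $\epsilon_1<\epsilon_2$, depending only on $\epsilon$, with*

$$\epsilon_2-\epsilon_1>2\epsilon,\qquad \epsilon_2^2-\epsilon_1^2>2\epsilon,$$

*such that distinguishing $\Delta^{(k)}\le\epsilon_1$ from $\Delta^{(k)}\ge\epsilon_2$ with probability $2/3$ requires at least $ck/\epsilon^2$ queries. This holds even for unitary processes.*

*Proof.* Put $h=\lfloor k/2\rfloor$, $a=k-h$, $K=2^a$ and $\theta=300\epsilon\le1$. We use $a$ address qubits and $2h$ data qubits. The data qubits are indexed by $(i,b)\in[h]\times\{\pm1\}$. Any remaining qubits are idle.

**The two ensembles.** A *label* is an ordered pair $e=((i,b),(j,b'))$ of data qubits. Let $Z_e$ apply Pauli $Z$ once to each qubit that occurs in $e$. For $z\in\{\pm1\}^h$, define the distributions

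$$p_0(e)=\frac1{4h^2},\qquad p_z(e)=\frac{1+\theta\,bb'z_iz_j}{4h^2}.$$

The *null* case has $p=p_0$, and the *planted* case has $p=p_z$ for a uniform $z$. For each $y\in\{0,1\}^a$, independently draw a label $e_y\sim p$ and a uniform phase $\phi_y$. The process is conjugation by

$$U=(X^{\otimes a}\otimes I)\sum_y\exp(\mathrm i\phi_y)\,|y\rangle\langle y|\otimes Z_{e_y}.$$

**Their distances from juntas.** Every Pauli string in the expansion of $U$ is nontrivial on every address qubit. Thus $w_T=0$ unless $T$ contains the whole address register. If it does, $w_T$ is the fraction of addresses $y$ for which all qubits of $e_y$ lie in $T$.

There are $4h^2$ labels, so by Cauchy–Schwarz the empirical distribution of the $e_y$ has expected total variation distance at most $h/\sqrt K$ from $p$. By Markov's inequality, this distance exceeds $\theta/16$ with probability at most

$$\frac{16h}{\theta\sqrt K}\le k2^{-k/8}\le0.01$$

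for $k\ge k_0$. Outside this event, we have the following bounds.

- In the null case, a $k$-set containing the address register contains at most $h$ data qubits. Hence every $k$-set has $w_T\le w_-:=\frac14+\frac\theta{16}$.
- In the planted case, let $T$ consist of the address register and the qubits $(i,z_i)$, $i\in[h]$. The labels inside $T$ have $p_z$-mass $(1+\theta)/4$. Hence $w_T\ge w_+:=\frac14+\frac{3\theta}{16}$.

Theorem 1 and the equality case of (11) give

$$1-w_T^2\le2\Delta_T^2\le1-w_T^2+4^{-k}\qquad(|T|=k),$$

and $4^{-k}\le\theta/32$. Define the thresholds by

$$2\epsilon_2^2=1-w_-^2,\qquad 2\epsilon_1^2=1-w_+^2+\theta/32 .$$

With probability at least $0.99$ in each case, null instances have $\Delta^{(k)}\ge\epsilon_2$ and planted instances have $\Delta^{(k)}\le\epsilon_1$. Since $w_+^2-w_-^2\ge\theta/16$, we get $\epsilon_2^2-\epsilon_1^2\ge\theta/64$ and $\epsilon_2-\epsilon_1\ge\theta/128$. Both exceed $2\epsilon$. A successful tester therefore distinguishes the two ensembles with advantage greater than $0.3$.

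**Reduction to classical samples.** Purify a $q$-query tester, so that it alternates fixed unitaries with $U$ and ends with a two-outcome measurement $\{Q_0,Q_1\}$. Expand each query over the addresses. The final state has the form

$$\sum_{\nu}\exp\Big(\mathrm i\sum_y\nu_y\phi_y\Big)|\psi_\nu\rangle,$$

where $\nu$ ranges over nonnegative integer vectors with sum $q$. The vector $|\psi_\nu\rangle$ is independent of the phases and depends only on the labels $e_y$ with $\nu_y>0$.

Averaged over the phases, outcome $o$ has probability $\sum_\nu\|Q_o|\psi_\nu\rangle\|^2$. Averaged also over the labels, this is a polynomial in the numbers $p(e)$ with nonnegative coefficients and degree at most $q$. Make it homogeneous of degree $q$ by multiplying its terms by powers of $\sum_ep(e)$.

The two homogeneous polynomials add up to one for every distribution $p$, so their sum is identically $(\sum_ep(e))^q$. Each coefficient of the acceptance polynomial therefore lies between zero and the corresponding multinomial coefficient. Consider the classical rule that draws $q$ labels from $p$ and accepts with probability equal to the ratio of these two coefficients for the observed histogram. For every $p$, this rule has the same acceptance probability as the tester.

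**The classical bound.** Let $z,z'$ be independent and uniform, and put $g=z\cdot z'/\sqrt h$. Direct summation gives

$$\sum_e\frac{p_z(e)p_{z'}(e)}{p_0(e)}=1+\frac{\theta^2g^2}h .$$

Since $\mathbb E\exp(tg)\le\exp(t^2/2)$ for all real $t$, Gaussian integration gives $\mathbb E\exp(\lambda g^2)\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$.

Let $\mathrm{TV}$ be the total variation distance between $p_0^{\otimes q}$ and $\mathbb E_zp_z^{\otimes q}$. If $q\le h/(100\theta^2)$, Cauchy–Schwarz yields

$$4\,\mathrm{TV}^2\le\mathbb E\Big(1+\frac{\theta^2g^2}h\Big)^q-1\le\Big(1-\frac{2q\theta^2}h\Big)^{-1/2}-1<0.011 .$$

Then $\mathrm{TV}<0.06$, which contradicts the advantage $0.3$. Hence $q>h/(100\theta^2)=\Omega(k/\epsilon^2)$. ∎

An estimate of $\Delta^{(k)}$, or of its square, within $\epsilon$ would decide between the two cases of Theorem 9. This proves equation (8).
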